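# A short proof of the recovery guarantee for compressive quantum process tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shabani *et al.* showed that $\ell_1$ minimization recovers a nearly sparse process matrix from independent random configurations, provided that the measurements are bounded and nearly isotropic on average. We give a short, complete proof of this theorem. One random test vector replaces the covering argument, and one sorting inequality replaces the decomposition of the error into sparse pieces. The only result quoted is Hoeffding's inequality. The hypotheses are needed only on sparse vectors, and the constants improve. The number of configurations in this theorem depends on the bound assumed for the measurements, and that bound must grow with the sparsity $s$. We therefore also give an ensemble of nonlocal states and rescaled observables for which $O(s\log(d^4/s))$ configurations suffice in dimension $d$, in any orthonormal basis and with absolute constants.

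---

A general quantum process in dimension $d$ has about $d^4$ parameters, so complete tomography is out of reach beyond a few qubits. A device built to perform a known gate may need far fewer, because its process matrix can be nearly sparse in a basis adapted to that gate. Shabani, Kosut, Mohseni, Rabitz, Broome, Almeida, Fedrizzi and White [1] turned this observation into compressive quantum process tomography. Their guarantee has two parts. Random configurations that obey a boundedness and isotropy condition have the restricted isometry property (RIP), and the RIP makes a convex estimate accurate.

Here we prove both parts directly, under weaker hypotheses and with better constants. The result is Theorem 1, and its whole proof is in Appendices B and C. Appendices D–F are independent additions, which examine when the guarantee gives a number of configurations linear in $s$.

The first part is proved in [1] by the method of Baraniuk *et al.* [2], of which [3] gives a streamlined version. One constructs a net of sparse vectors, bounds its size by comparing volumes, takes a union bound, and passes from the net to the sphere by a perturbation argument. A 2026 survey still regards this as probably the simplest proof [4]. The second part is quoted in [1] from Candès [5], who assumes $\delta_{2s}<\sqrt2-1$. His proof and its textbook successors [6] cut the error into blocks and sum the cross terms. Cai and Zhang [7] reached the threshold $1/\sqrt2$, which is optimal for general sparse vectors [8]. They use a decomposition of a polytope, proved by induction, and a quadratic identity with tuned parameters. Guarantees for the different model of low Kraus rank are given in [9].

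Our proof uses no nets, blocks or polytope decompositions, but both of its ideas have precedents. Hastings [10] controlled an extremum over all states through the chance that a random state overlaps the extremizer; see also [11], and see Dixon [12] for random estimates of extreme eigenvalues. Our sorting inequality is the elementary dual of the polytope lemma of [7]. Estimating the contributions on and off the support together is also behind the threshold $4/\sqrt{41}$ of [6, 13]. What we contribute is the short argument that these ideas yield in combination.

Fix $d\ge2$ and an orthonormal basis $\{\Gamma_\alpha\}$ of the $d\times d$ matrices. Put $N=d^4$. We identify a $d^2\times d^2$ matrix $x$ with a vector in $\mathbb C^N$ and associate with it the map

$$
\mathcal S_x(\rho)=\sum_{\alpha,\beta}x_{\alpha\beta}\,\Gamma_\alpha\rho\,\Gamma_\beta^\dagger .
$$

It is a *process matrix* if it is positive semidefinite and $\mathcal S_x$ preserves the trace. A *configuration* is an input state $\rho_i$ together with an observable $M_i$. A list of $m$ configurations defines the $m\times N$ matrix $\Phi$ by

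$$
(\Phi x)_i=\operatorname{Tr}[M_i\,\mathcal S_x(\rho_i)]/\sqrt m . \tag{1}
$$

The unknown process matrix $\chi_0$ produces data $y$ with $\|y-\Phi\chi_0\|_2\le\varepsilon$. The estimate $\chi^\star$ is any solution of

$$
\text{minimize }\|\chi\|_1\text{ over process matrices with }\|y-\Phi\chi\|_2\le\varepsilon . \tag{2}
$$

Throughout, $1\le s\le N/2$ and $\sigma=\|\chi_0-\chi_0(s)\|_1$, where $\chi_0(s)$ keeps the $s$ largest entries of $\chi_0$.

Let $\Sigma_k$ be the set of unit vectors in $\mathbb C^N$ with at most $k$ nonzero entries, where $1\le k\le N$. As in Appendix B of [1], the isometry constant is

$$
\delta_k=\max_{x\in\Sigma_k}\big|\,\|\Phi x\|_2^2-1\,\big| .
$$

The assumption made in [1] is that the rows of $\Phi$ are independent and that, for unit vectors $x$ and all $i$,

$$
w_\ell\le m\,|(\Phi x)_i|^2\le w_u\ \text{ almost surely},\qquad \ell\le\mathbf E\|\Phi x\|_2^2\le u . \tag{3}
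$$

Write $w=w_u-w_\ell>0$ and $\eta=\max\{u-1,\,1-\ell\}$.

**Theorem 1.**

*(a) If the rows of $\Phi$ are independent and (3) holds for every $x\in\Sigma_k$, then for every $\delta>\eta$,*

$$
\Pr\{\delta_k>\delta\}\le 2\binom Nk4^{k-1}\exp\!\Big(-\frac{m(\delta-\eta)^2}{2w^2}\Big). \tag{4}
$$

*(b) If $\delta_{2s}\le\delta<1/\sqrt2$, then every solution of (2) satisfies*

$$
\|\chi^\star-\chi_0\|_2\le \frac{C_1}{\sqrt s}\,\sigma+C_2\,\varepsilon,\qquad
C_1=\frac{2}{1-\sqrt2\,\delta},\quad C_2=\frac{2\sqrt{2(1+\delta)}}{1-\sqrt2\,\delta}. \tag{5}
$$

*(c) Assume the hypotheses of (a) with $k=2s$, and let $\eta<\delta<1/\sqrt2$. If*

$$
m\ge C_0\,s\log(2eN/s),\qquad C_0=8w^2/(\delta-\eta)^2,
$$

*then with probability at least $1-e^{-2m/C_0}$ the bound (5) holds simultaneously for all $\chi_0$ and all admissible data.*

This contains the theorem of [1], where (3) is assumed for every unit vector. The failure probability obtained there is

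$$
2\,(eN/k)^k\,(12/\delta)^k\exp\!\big(-2m(\delta/2-\eta)^2/w^2\big),
$$

by a derivation that needs $2\eta<\delta<1$. The bound (4) is smaller throughout that range. The constants in (5) are no larger than those taken from [5],

$$
\frac{2+(2\sqrt2-2)\delta}{1-(1+\sqrt2)\delta}\qquad\text{and}\qquad\frac{4\sqrt{1+\delta}}{1-(1+\sqrt2)\delta},
$$

and they remain valid up to the threshold of [7]. Finally, $\log(2eN/s)\le3.5\log(d^4/s)$, so the number of configurations has the form stated in [1].

Both halves of the proof are easy to describe. If the RIP fails, it fails along an eigenvector of a $k\times k$ block. A random sparse vector is close to that eigenvector with probability $4^{1-k}/\binom Nk$, and it then shows at least half of the deviation. Hoeffding's inequality says that such a deviation is rare, which gives (a). For (b), let $h_S$ be the leading part of the error. We sort the entries of $(I-\Phi^\dagger\Phi)h_S$ and find that only the $s$ largest outside $S$ matter. The RIP is therefore needed on a single set of $2s$ coordinates.

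Theorem 1 does not by itself give $m=O(s\log d)$ with an absolute constant, and neither does the argument of [1]. The reason is that (3) forces $w\ge k\ell$ when $k\ge2$ (Appendix D). The test vector, however, works with any concentration inequality, and it gives the linear count for explicit ensembles. Let $G_1,H_1,G_2,H_2,\dots$ be independent standard Gaussian Hermitian $d\times d$ matrices (Appendix A).

**Theorem 2.** *There are absolute constants $C,c>0$ such that the following hold whenever $m\ge Cs\log(d^4/s)$.*

*(a) Let $d=2^n$ and $\Gamma_\alpha=UP_\alpha/\sqrt d$, where $U$ is a unitary and the $P_\alpha$ are the Pauli operators. Use one Haar-random pure state, independent of the $G_i$, as the input of every configuration, and let $M_i=d\,G_i$. Then $\delta_{2s}\le0.4$, so that (5) holds with $\delta=0.4$, with probability at least*

$$
1-e^{-cm}-2d^2e^{-d/(800s^2)} .
$$

*(b) Let $d$ and the orthonormal basis be arbitrary, and let $m$ be even. For $i\le m/2$, split $H_i=\kappa_i^+\rho_i^+-\kappa_i^-\rho_i^-$ into positive and negative parts, where the $\rho_i^\pm$ are states and $\kappa_i^\pm\ge0$. Use the $m$ configurations $(\rho_i^\pm,\kappa_i^\pm G_i)$. Then with probability at least $1-e^{-cm}$, simultaneously for all $\chi_0$ and all admissible data,*

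$$
\|\chi^\star-\chi_0\|_2\le\sigma/\sqrt s+80\,\varepsilon .
$$

Part (a) is informative when $s$ is below a small multiple of $\sqrt{d/\log d}$. For large $n$ this includes every sparsity polynomial in $n$. Part (b) covers all $s\le N/2$, and it asserts recovery but not the RIP.

As in [1], we count configurations and allow observables to be rescaled. The error $\varepsilon$ is measured in the rescaled units, and we claim nothing about the number of repetitions needed to attain it. Theorem 1 applies to any ensemble that meets its hypotheses, local or not, whereas the ensembles of Theorem 2 are nonlocal. We do not settle whether product states and product observables can achieve the same count with an absolute constant.

## Appendix A: Norms and notation

The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are entrywise, so $\|\cdot\|_2$ is the Frobenius norm on matrices. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $\mathbb C^S$ is the space of vectors supported in $S$. "Largest" refers to modulus, with ties broken arbitrarily.

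Appendices D–F use an orthonormal basis $Q_0=I/\sqrt d,\ Q_1,\dots,Q_{d^2-1}$ of Hermitian matrices. A standard Gaussian Hermitian matrix is $\sum_j\gamma_jQ_j$, where the $\gamma_j$ are independent standard real normal variables. Since the matrices $\Gamma_\alpha\otimes\bar\Gamma_\beta$ form an orthonormal basis, every linear map on $d\times d$ matrices equals $\mathcal S_x$ for a unique $x$, and

$$
\sum_{j,l}\big|\operatorname{Tr}[Q_j\,\mathcal S_x(Q_l)]\big|^2=\|x\|_2^2 . \tag{A1}
$$

## Appendix B: Restricted isometry from one random test vector

Choose a $k$-element set $K$ of coordinates uniformly, and then a unit vector $z\in\mathbb C^K$ uniformly. We call $z$ the *test vector*. For every $k$-element set $J$, every unit vector $v\in\mathbb C^J$ and every $0<\theta<1$,

$$
\Pr\{K=J,\ |v^\dagger z|^2\ge1-\theta\}=\theta^{k-1}\Big/\binom Nk . \tag{B1}
$$

This is the familiar law of the fidelity of a random state. To check it, condition on $K=J$ and view $z$ as a normalized complex Gaussian vector. Then $|v^\dagger z|^2$ has the law of $\xi_1/(\xi_1+\dots+\xi_k)$ for independent standard exponential variables $\xi_j$. With $\beta=1/\theta-1$,

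$$
\Pr\{\xi_1\ge\beta(\xi_2+\dots+\xi_k)\}=\mathbf E\,e^{-\beta(\xi_2+\dots+\xi_k)}=\theta^{k-1}.
$$

**Lemma.** *Let $B$ be a random Hermitian $N\times N$ matrix, let $\lambda=\max_{x\in\Sigma_k}|x^\dagger Bx|$, and let $t>0$. If $\Pr\{|x^\dagger Bx|>t/2\}\le p$ for each fixed $x\in\Sigma_k$, then*

$$
\Pr\{\lambda>t\}\le\binom Nk4^{k-1}p .
$$

*Proof.* Take $z$ independent of $B$, and fix a value of $B$ with $\lambda>t$. Some principal $k\times k$ block of $B$, with index set $J$, has its spectrum in $[-\lambda,\lambda]$ and a unit eigenvector $v$ with eigenvalue $\pm\lambda$. If $K=J$ and $|v^\dagger z|^2\ge3/4$, expanding $z$ in the eigenvectors of this block gives

$$
|z^\dagger Bz|\ge\tfrac34\lambda-\tfrac14\lambda>t/2 .
$$

Hence, by (B1),

$$
\Pr\{\lambda>t\}\cdot4^{1-k}\Big/\binom Nk\ \le\ \Pr\{|z^\dagger Bz|>t/2\}\ \le\ p ,
$$

where the last inequality follows by conditioning on $z$. ∎

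*Proof of Theorem 1(a).* Hoeffding's inequality [14] states that a sum of $m$ independent real variables, each confined to an interval of length $L$, differs from its mean by more than $\tau$ with probability at most $2e^{-2\tau^2/(mL^2)}$.

Let $B=\Phi^\dagger\Phi-\mathbf E\,\Phi^\dagger\Phi$ and $t=\delta-\eta$. Apply the inequality to $\sum_i|(\Phi x)_i|^2$ with $L=w/m$ and $\tau=t/2$. This gives the hypothesis of the Lemma with $p=2e^{-mt^2/(2w^2)}$. Since $\delta_k\le\eta+\lambda$, (4) follows. ∎

## Appendix C: Accuracy of the estimate

*Proof of Theorem 1(b).* Put $h=\chi^\star-\chi_0$. Let $S$ index the $s$ largest entries of $h$, and let $S_0$ index those of $\chi_0$. Since $\chi_0$ is feasible in (2),

$$
\|\chi_0\|_1\ge\|\chi_0+h\|_1\ge\|\chi_0\|_1-2\sigma+\|h\|_1-2\|h_{S_0}\|_1 .
$$

As $\|h_{S_0}\|_1\le\|h_S\|_1$ and both matrices fit the data, we obtain the usual two constraints [15],

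$$
\|h_{S^c}\|_1\le\|h_S\|_1+2\sigma,\qquad\|\Phi h\|_2\le2\varepsilon . \tag{C1}
$$

Set

$$
a=\|h_S\|_2,\qquad b=a+2\sigma/\sqrt s,\qquad r=\sqrt{a^2+b^2}.
$$

Outside $S$, the numbers $|h_j|$ are each at most $b/\sqrt s$, and by (C1) their sum is at most $b\sqrt s$. Thus $\|h_{S^c}\|_2\le b$ and $\|h\|_2\le r$.

Let $g=(I-\Phi^\dagger\Phi)h_S$, and let $T$ index the $s$ largest entries *of $g$* outside $S$. Under the two bounds just noted, $\sum_{j\notin S}|g_j||h_j|$ is greatest when all the weight lies on $T$. Explicitly, with $\tau=\min_{j\in T}|g_j|$,

$$
\sum_{j\notin S}|g_j||h_j|\le\tau\,b\sqrt s+\sum_{j\in T}(|g_j|-\tau)\frac b{\sqrt s}=\frac b{\sqrt s}\|g_T\|_1\le b\,\|g_T\|_2 .
$$

The principal block of the Hermitian matrix $I-\Phi^\dagger\Phi$ on $S\cup T$ has operator norm at most $\delta$, so $\|g_{S\cup T}\|_2\le\delta a$. By the Cauchy–Schwarz inequality,

$$
|g^\dagger h|\le a\|g_S\|_2+b\|g_T\|_2\le r\,\delta a .
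$$

Therefore

$$
a^2=(\Phi h_S)^\dagger\Phi h+g^\dagger h\le a\big(2\varepsilon\sqrt{1+\delta}+\delta r\big).
$$

So $a\le2\varepsilon\sqrt{1+\delta}+\delta r$, which also holds when $a=0$. The triangle inequality in the plane now gives

$$
r\le\sqrt2\,a+\frac{2\sigma}{\sqrt s}\le\sqrt2\,\delta\,r+2\varepsilon\sqrt{2(1+\delta)}+\frac{2\sigma}{\sqrt s}.
$$

Solving for $r$ proves (5). ∎

*Proof of Theorem 1(c).* Since $\binom Nk\le(eN/k)^k$, the right side of (4) with $k=2s$ is at most $(2eN/s)^{2s}e^{-4m/C_0}\le e^{-2m/C_0}$. Apply (b). ∎

## Appendix D: Scope of the hypotheses

*The range $w$ grows with the sparsity.* Suppose that (3) holds on $\Sigma_k$ with $k\ge2$. By continuity and separability, its first condition almost surely holds for all $x\in\Sigma_k$ at once. Fix a $k$-element set $J$. Each row of $\Phi$ annihilates a unit vector in $\mathbb C^J$, so $w_\ell\le0$. Each row restricted to $J$ has squared norm at most $w_u/m$. Summing over the rows gives, for the coordinate vectors $e_j$,

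$$
w\ge w_u\ge\sum_{j\in J}\mathbf E\|\Phi e_j\|_2^2\ge k\ell .
$$

*Near isotropy cannot hold on all vectors.* Let $x_l$ represent the map $\rho\mapsto\operatorname{Tr}(Q_l\rho)\,Q_1$. It is a unit vector by (A1). Every state satisfies

$$
\sum_{l\ge1}[\operatorname{Tr}(Q_l\rho)]^2=\operatorname{Tr}\rho^2-1/d\le(d-1)\,[\operatorname{Tr}(Q_0\rho)]^2 .
$$

Hence $\sum_{l\ge1}\|\Phi x_l\|_2^2\le(d-1)\|\Phi x_0\|_2^2$ for every matrix of the form (1). The sum has $d^2-1$ terms. If (3) is imposed on all unit vectors, it follows that $u\ge(d+1)\ell$. In the same way, $\delta_N\ge d/(d+2)$. This is why it matters that Theorem 1 needs (3) only on $\Sigma_k$, and why Theorem 2(b) does not assert the RIP.

*Observables that act on only one qubit do not suffice in general.* The channels

$$
\rho\mapsto\tfrac12(\rho+Z_1Z_2\,\rho\,Z_1Z_2),\qquad\rho\mapsto\tfrac12(Z_1\rho Z_1+Z_2\rho Z_2)
$$

are both 2-sparse in the Pauli basis. On every input, their outputs have the same one-qubit marginals. For such observables, therefore, $\delta_4\ge1$.

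## Appendix E: Absolute constants in a gate basis

This appendix and the next use one observation. Let $A$ be a complex matrix and $\gamma$ a standard real Gaussian vector. Diagonalizing $\operatorname{Re}(A^\dagger A)$ shows that

$$
\|A\gamma\|_2^2\ \text{ has the law of }\ \|A\|_2^2\sum_j\pi_j\gamma_j^2,\qquad\text{with }\pi_j\ge0,\ \ \sum_j\pi_j=1 . \tag{E1}
$$

The idea here is that distinct Pauli errors send a random state to nearly orthogonal states. Exactly orthogonal error syndromes play a similar role in the scheme of Mohseni and Lidar [16].

*Proof of Theorem 2(a).* Let $\psi$ be the input vector, and put $\mu=1/(20s)$. For a Pauli operator $P\ne I$, the number $\psi^\dagger P\psi$ has the law of $(X-Y)/(X+Y)$, where $X$ and $Y$ are independent sums of $d/2$ independent standard exponential variables. Markov's inequality gives

$$
\Pr\{\psi^\dagger P\psi>\mu\}\le\mathbf E\exp\!\Big(\frac{\mu X}{1+\mu}-\frac{\mu Y}{1-\mu}\Big)=(1-\mu^2)^{d/2}.
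$$

By symmetry and a union bound, $|\psi^\dagger P\psi|\le\mu$ for all $P\ne I$, except with probability at most $2d^2e^{-d/(800s^2)}$. Condition on such a $\psi$.

Let $V$ have columns $UP_\alpha\psi$. By Gershgorin's theorem, the Gram matrix of any $2s$ or fewer columns has its spectrum in $[0.9,1.1]$. A matrix $x\in\Sigma_{2s}$ has at most $2s$ nonzero rows and at most $2s$ nonzero columns. Hence

$$
q:=\|VxV^\dagger\|_2^2\in[0.81,\,1.21].
$$

Moreover $\sqrt m\,(\Phi x)_i=\operatorname{Tr}(G_iVxV^\dagger)$, so $\mathbf E\|\Phi x\|_2^2=q$.

For $|\beta|\le1/4$ we have $\mathbf E\,e^{\beta(\gamma_1^2-1)}=e^{-\beta}(1-2\beta)^{-1/2}\le e^{2\beta^2}$. By (E1) and convexity, the same upper bound holds with $m|(\Phi x)_i|^2/q$ in place of $\gamma_1^2$. Independence and Markov's inequality with $\beta=\pm1/52$ give

$$
\Pr\big\{\big|\,\|\Phi x\|_2^2-q\,\big|>q/13\big\}\le2e^{-m/1352}.
$$

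Since $q/13<0.095$, the Lemma applies to $B=\Phi^\dagger\Phi-\mathbf E\,\Phi^\dagger\Phi$ with $t=0.19$. Thus $\delta_{2s}\le0.21+0.19=0.4$, except with probability at most $(2eN/s)^{2s}e^{-m/1352}$. This is at most $e^{-cm}$ for suitable $C$ and $c$. ∎

## Appendix F: Beyond gate bases

We follow the practice, standard for rank-one measurements [17–19], of controlling the $\ell_1$ norm of the outcomes. The test vector again takes the place of a net. The last step is the classical block argument [15].

*Proof of Theorem 2(b).* Define

$$
W_i(x)=\operatorname{Tr}[G_i\,\mathcal S_x(H_i)],\qquad\nu(x)=\frac2m\sum_{i=1}^{m/2}|W_i(x)| .
$$

Each $W_i(x)/\sqrt m$ is the difference of its own pair of entries of $\Phi x$. Thus $\nu$ is a seminorm, and $\nu(x)\le2\|\Phi x\|_2$.

*One vector.* Fix a unit vector $x$. By (A1), $W=W_1(x)$ equals $\gamma^{T}A\gamma'$, where $\|A\|_2=1$ and $\gamma,\gamma'$ are independent standard Gaussian vectors. So $\mathbf E|W|^2=1$. Using (E1) and convexity, first in $\gamma$ and then in $\gamma'$, gives

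$$
\mathbf E|W|^{2j}\le\big((2j-1)!!\big)^2\le(2j)! .
$$

In particular $\mathbf E|W|^4\le9$, and Hölder's inequality gives $\mathbf E|W|\ge1/3$. It follows that

$$
\mathbf E\,e^{|W|/2}\le2\,\mathbf E\cosh(|W|/2)\le\tfrac83<e,\qquad
\mathbf E\,e^{-|W|/6}\le1-\tfrac1{18}+\tfrac1{72}\le e^{-1/24}.
$$

By independence and Markov's inequality,

$$
\Pr\{\nu(x)\notin[\tfrac16,4]\}\le e^{-m/2}+e^{-m/144}\le2e^{-m/144}. \tag{F1}
$$

*All sparse vectors.* Put $k=\min\{204^2s,N\}$. We show that, with high probability,

$$
\tfrac1{10}\le\nu(x)\le5\qquad\text{for all }x\in\Sigma_k . \tag{F2}
$$

Suppose that (F2) fails, and let $\Lambda=\max_{\Sigma_k}\nu$. Choose $v\in\Sigma_k$ to maximize $\nu$ if $\Lambda>5$, and to minimize $\nu$ otherwise. Let $J$ be a $k$-element set containing the support of $v$, and put $\theta=1/20000$.

Take an independent test vector $z$. On the event in (B1), a change of phase makes $\|z-v\|_2\le\sqrt{2\theta}=1/100$, so $|\nu(z)-\nu(v)|\le\Lambda/100$. Then $\nu(z)>4.95$ in the first case and $\nu(z)<0.15$ in the second. In both cases $\nu(z)\notin[\frac16,4]$. Comparing (B1) with (F1), as in the Lemma, we get

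$$
\Pr\{\text{(F2) fails}\}\le(20000\,eN/k)^k\,e^{-m/144}.
$$

Since $s\le k\le204^2s$, this is at most $e^{-cm}$ for suitable $C$ and $c$.

*Recovery.* Assume (F2). Cut $h=\chi^\star-\chi_0$ into blocks $h^0,h^1,\dots$ of $k$ entries in order of decreasing modulus, the last block possibly shorter. For $j\ge1$ we have $\|h^j\|_2\le\|h^{j-1}\|_1/\sqrt k$. Hence

$$
R:=\sum_{j\ge1}\|h^j\|_2\le\frac{\|h\|_1}{204\sqrt s},
$$

where the sum is empty if $k=N$. The constraints (C1) did not use the RIP. They give $\nu(h)\le4\varepsilon$ and $\|h\|_1\le2\sqrt s\,\|h\|_2+2\sigma$. Therefore

$$
\|h\|_2\le10\,\nu(h^0)+R\le10\,\nu(h)+51R\le40\varepsilon+\tfrac12\|h\|_2+\frac{\sigma}{2\sqrt s}.
$$

Rearranging proves the claim. ∎
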